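# Evaluating Learned Policies Without a Prior in Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In batch reinforcement learning, one dataset often serves both to choose a policy and to predict its return, which makes the prediction too optimistic. The static soft-robust criterion avoids this optimizer's curse, provided that the true model is drawn from the assumed prior. In this paper, we ask what can be guaranteed when no prior is trusted and no data are held out. Consider $S$ states, $A$ actions, a discount factor $\gamma>A^{-1/4}$, and $n$ samples per state-action pair. For every $n$, we determine the minimax error of predicting the return of the policy that an arbitrary algorithm selects, up to constants and a factor smaller than $(\log S)^{1/4}$. The error starts to fall at $n\approx\sqrt S$, long before the model can be learned, and it falls with exponent $\log(1/\gamma)/\log A$. The same rate describes the largest gap, over all priors, between the soft-robust criterion and the mean return.

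## 1 Introduction

A batch Reinforcement Learning (RL) algorithm receives logged transitions of a Markov Decision Process (MDP) and outputs a policy. Before the policy is deployed, one wants to know what it will earn. Estimates computed from the same data are unreliable, because the algorithm may have fitted the noise. The true return minus the estimate is called the *post-decision surprise*, and its tendency to be negative is the *optimizer's curse* (Smith and Winkler, 2006).

Lobo et al. (2020, Theorem 3.3) show that their static soft-robust objective has zero expected surprise when all its weight is on the mean, and non-negative expected surprise otherwise. The expectation averages the true model over the prior used by the algorithm. A wrong prior voids the guarantee. It is therefore natural to ask: *how much data does it take to predict the return of a learned policy for every true model?*

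The two standard answers both have a cost. *First*, one can hold out data, but the policy is then no longer learned from the whole batch. *Second*, one can estimate the returns of all policies simultaneously. This works for any learning algorithm, but it needs a number of samples per state-action pair proportional to the number of states $S$. To our knowledge, no better guarantee was known for arbitrary algorithms. Appendix F discusses related work in more detail.

We show that the true threshold is $\sqrt S$, and we find the optimal error beyond it. The answer has three notable features. *First*, the optimal prediction is itself the static objective of Lobo et al., evaluated under a prior tailored to the learning algorithm. *Second*, the exponent of the error depends on the discount factor and on the number of actions. *Third*, the $\sqrt S$ barrier is caused by fixed sample sizes. If the number of samples of each pair is Poisson, a polylogarithmic number suffices for consistency, even though the algorithm still sees all the data.

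Section 3 states the main theorem and relates the problem to the soft-robust criterion. Section 4 derives the upper bound from a posterior concentration inequality that holds for every prior. Section 5 gives a matching lower bound based on random codes. Finally, Section 6 shows that $\sqrt S$ is also the threshold for controlling just the expected surprise of a bounded estimate.

## 2 Preliminaries

We use the notation of Lobo et al. (2020). An MDP has $S\ge2$ states, $A\ge2$ actions, known rewards $r(s,a,s')\in[-1,1]$, a known initial distribution $p_0$, and a discount factor $\gamma\in(0,1)$. A transition model $P$ consists of rows $p_{s,a}\in\Delta^S$. The set of randomized stationary policies is $\Pi$, and $\rho(\pi,P)$ is the expected discounted return. We write $H=1/(1-\gamma)$, so that $|\rho|\le H$.

**Data.** For each pair $(s,a)$, the dataset $\mathcal D$ contains independent next states drawn from the corresponding row of the true model $P^\star$. Let $n\ge1$ be an integer. In the *fixed design*, each pair has exactly $n$ samples. In the *Poisson design*, the sample sizes are independent Poisson variables with mean $n$.

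**Soft-Robust Criterion.** A prior $\mu$ is any distribution over transition models. Its rows may be arbitrarily dependent. Let $\hat P$ follow the exact posterior given $\mathcal D$. For $\lambda\in[0,1]$ and $\alpha\in(0,1)$, the static soft-robust objective is
$$
\rho^S(\pi)=(1-\lambda)\,\mathbb E[\rho(\pi,\hat P)\mid\mathcal D]+\lambda\,\mathrm{CVaR}^\alpha[\rho(\pi,\hat P)\mid\mathcal D],
$$
where $\mathrm{CVaR}^\alpha$ averages the lowest $1-\alpha$ fraction of outcomes.

**Planners and Reports.** A *planner* is any map $\bar\pi$ from datasets to $\Pi$. Examples are the maximizer of $\rho^S$ and the soft-robust algorithms of Lobo et al. Randomized algorithms are covered by fixing their seed. A *report* is a map $\bar\rho$ from datasets to $\mathbb R$. It may be designed for the planner, but it cannot alter the planner or withhold data from it.

## 3 Prior-Free Evaluation Framework

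In this section, we define the two quantities that we study and state the main result. The first is the minimax size of the post-decision surprise:
$$
\mathcal E=\sup_{r,\,p_0,\,\bar\pi}\ \inf_{\bar\rho}\ \sup_{P^\star}\ \Bigl(\mathbb E_{\mathcal D\sim P^\star}\bigl[(\rho(\bar\pi(\mathcal D),P^\star)-\bar\rho(\mathcal D))^2\bigr]\Bigr)^{1/2}. \tag{3.1}
$$
The second measures how much the robust term of $\rho^S$ can matter:
$$
\mathcal G=\sup_{r,\,p_0,\,\mu}\ \mathbb E_{\mathcal D}\Bigl[\max_{\pi\in\Pi}\ \bigl(\mathbb E[\rho(\pi,\hat P)\mid\mathcal D]-\rho^S(\pi)\bigr)\Bigr], \tag{3.2}
$$
where $\mathcal D$ is generated by $P^\star\sim\mu$. The following proposition connects them through the posterior variance.

**Proposition 3.1.** *In either design,*
$$
\mathcal E^2=\sup_{r,\,p_0,\,\mu}\mathbb E_{\mathcal D}\Bigl[\max_{\pi\in\Pi}\mathrm{Var}[\rho(\pi,\hat P)\mid\mathcal D]\Bigr],
\qquad
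\mathcal G\le\lambda\sqrt{\frac{\alpha}{1-\alpha}}\;\mathcal E .
$$
*Moreover, for each $r$, $p_0$ and planner $\bar\pi$, there are a prior $\mu^\star$ and an optimal report with values in $[-H,H]$ that equals $\rho^S(\bar\pi(\mathcal D))$, computed with $\mu^\star$ and $\lambda=0$, on every dataset of positive probability under $\mu^\star$.*

The proof is in Appendix B. To state the rate, define
$$
\kappa=\frac{\log(1/\gamma)}{\log A},\qquad
\sigma=\min\Bigl\{1,\sqrt{\frac Sn}\Bigr\},\qquad
w=\begin{cases}\max\{1,\ \min(n,S)/\sqrt S\}&\text{fixed design},\\ \sqrt{\min(n,S)}&\text{Poisson design}.\end{cases}
$$
In both designs, $1\le w\le\sqrt S$.

**Theorem 3.2.** *Fix $A\ge2$ and $\gamma\in(A^{-1/4},1)$. There are an absolute constant $S_0$ and constants $c,C>0$ that depend only on $A$ and $\gamma$ such that, in either design, for all $S\ge S_0$ and $n\ge1$,*
$$
c\,\sigma\,w^{-\kappa}\ \le\ \mathcal E\ \le\ C\,\sigma\,w^{-\kappa}(\log S)^\kappa .
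$$
*For $\lambda>0$, the same bounds hold for $\mathcal G/\lambda$, with constants that also depend on $\alpha$.*

The theorem follows by combining Proposition 3.1 with Theorems 4.3 and 5.2. Its condition says that $\kappa<1/4$, which holds for every $A$ when $\gamma\ge0.85$. The table shows the rates without constants and logarithms.

| Report | $n\le\sqrt S$ | $\sqrt S\le n\le S$ | $n\ge S$ |
|---|---|---|---|
| Empirical model | $1$ | $1$ | $\sqrt{S/n}$ |
| Optimal, fixed design | $1$ | $(\sqrt S/n)^\kappa$ | $\sqrt{S^{1-\kappa}/n}$ |
| Optimal, Poisson design | $n^{-\kappa/2}$ | $n^{-\kappa/2}$ | $\sqrt{S^{1-\kappa}/n}$ |

The first row is the usual uniform convergence rate, and the empirical model does no better. To see this, let the initial state lead to a uniformly random absorbing state, in which the agent chooses a reward of $+1$ or $-1$. A planner that chooses $+1$ exactly in the over-represented states is overestimated by $\gamma H\|\bar p-p\|_1$, where $\bar p$ is the empirical row. This is of order $\sigma$.

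Theorem 3.2 also limits the benefit of robustness. If $\pi_0$ maximizes the posterior mean return, then $\max_\pi\rho^S(\pi)\le\mathbb E[\rho(\pi_0,\hat P)\mid\mathcal D]$. Hence the expected soft-robust loss of $\pi_0$ is at most $\mathcal G$. Once $n\gg\sqrt S\log S$, ignoring the CVaR term costs $o(1)$ under every prior, although the rows themselves may remain highly uncertain.

## 4 Posterior Concentration

In this section, we bound the posterior variance in Proposition 3.1. The difficulty is that the policy is chosen after the data are seen. We treat one row first and then the whole MDP. The proofs are in Appendix C.

### 4.1 A Single Row

We start from the observation that a fresh sample can be imitated by repeating an old one. This is the sample amplification phenomenon of Axelrod et al. (2020), which we need in a second-moment form.

**Lemma 4.1.** *Draw $k\ge1$ independent samples from $p\in\Delta^S$, append a copy of a uniformly chosen one, and shuffle. Let $\nu$ be the law of the result. For every function $\phi$ of $k+1$ samples,*
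$$
\bigl|\mathbb E_\nu\phi-\mathbb E_{p^{\otimes(k+1)}}\phi\bigr|\le\frac{2\sqrt S}{k+1}\bigl(\mathbb E_{p^{\otimes(k+1)}}\phi^2\bigr)^{1/2}.
$$

If some bounded linear function of $p$ has a large posterior variance, then one more sample noticeably improves the estimate of $p$. Lemma 4.1 limits that improvement. This gives the following inequality, in which $L=2+\log(S+1)$.

**Lemma 4.2.** *Let $p\in\Delta^S$ have an arbitrary prior, and let $X$ be a sample from $p$ under either design. Then*
$$
V=\max_{g\in[-1,1]^S}\mathrm{Var}[p^\top g\mid X]
\qquad\text{satisfies}\qquad
\mathbb E[V^2]\le\frac{128\,L\,\sigma^4}{w}.
$$

Thus a row has posterior uncertainty of order $\sigma$ in some direction with probability at most about $1/w$.

### 4.2 From Rows to Returns

Within $t$ steps, a planner can choose among $A^t$ action sequences. It can therefore reach a row with such uncertainty only when $A^t$ is about $w$. By then, rewards are discounted by $\gamma^t\approx w^{-\kappa}$. The next theorem makes this precise.

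**Theorem 4.3.** *Let $\gamma\in(0,1)$, and let $0<\theta\le\kappa$ with $\theta<1/4$. In either design,*
$$
\mathcal E\le C\,\sigma\,(L/w)^\theta,
$$
*where $C$ depends only on $A$, $\gamma$ and $\theta$.*

## 5 Lower Bound

In this section, we show that both steps of Section 4 are tight. The proofs are in Appendix D.

Let $m=\lfloor S/4\rfloor$, and set
$$
\epsilon=1\ \text{ if } n\le m/100,\qquad \epsilon=\tfrac1{20}\sqrt{m/n}\ \text{ otherwise}.
$$
For $b\in\{\pm1\}^m$, define a distribution on $\{1,\dots,m\}\times\{\pm1\}$ by
$$
p_b(i,y)=\frac{1+\epsilon\,y\,b_i}{2m}.
$$
A *codebook* $b^0,\dots,b^M$ defines a prior: choose $j$ uniformly and use the row $p_{b^j}$. We call a sample *ambiguous* if some index $j$ has posterior probability in $[1/257,\,1/9]$ and satisfies $\langle b^j,b^l\rangle\le m/2$ for all $l\ne j$.

**Lemma 5.1.** *There are absolute constants $S_0$ and $c>0$ such that, in either design and for all $S\ge S_0$ and $n\ge1$, some codebook produces an ambiguous sample with probability at least $c/w$.*

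The codebook has a size at which decoding is on the verge of failure. Placing independent copies of its prior at the leaves of a tree gives the lower bound.

**Theorem 5.2.** *There is an absolute constant $c>0$ such that, in either design and for all $S\ge S_0$, $A\ge2$, $\gamma\in(0,1)$ and $n\ge1$,*
$$
\mathcal G\ge c\,\lambda\alpha\,\gamma H\,\sigma\,w^{-\kappa}
\qquad\text{and}\qquad
\mathcal E\ge c\,\gamma H\,\sigma\,w^{-\kappa}.
$$

## 6 Expected Post-Decision Surprise

The theorem of Lobo et al. concerns only the mean of the surprise, which could be small even when $\mathcal E$ is large. In this section, we study its prior-free counterpart in the fixed design:
$$
\mathcal B(\bar\pi,\bar\rho)=\sup_{P^\star}\ \bigl|\mathbb E_{\mathcal D\sim P^\star}[\rho(\bar\pi(\mathcal D),P^\star)-\bar\rho(\mathcal D)]\bigr| .
$$
Fix any $A$ and any $\gamma\in(0,1)$. By Proposition 3.1 and Theorem 4.3, reports with values in $[-H,H]$ achieve $\mathcal B\to0$, uniformly over planners, whenever $n/(\sqrt S\log S)\to\infty$. This threshold is sharp up to the logarithm.

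**Proposition 6.1.** *If $n\le\gamma\sqrt S/32$, there are an MDP and a planner such that every report with values in $[-H,H]$ has $\mathcal B\ge\gamma H/2$.*

The slow exponent $\kappa$, on the other hand, does not constrain the mean if the report may take arbitrary values.

**Theorem 6.2.** *Let $k\ge1$ be an integer, and suppose that $n\ge6\sqrt{Hk(S+2k)}$. Then every planner has a real-valued report with*
$$
\mathcal B\le3H\sqrt{SA}\;e^{-k/2}.
$$

Both proofs are in Appendix E. Up to logarithms, $\sqrt{SH}$ samples per pair make a report nearly unbiased. In contrast, under the conditions of Theorem 3.2 and for large $S$, a small root-mean-square error $\delta$ takes about $\sqrt S\,\delta^{-1/\kappa}$ samples, and $1/\kappa\approx H\log A$.

## 7 Conclusion

We determined how accurately the return of a learned policy can be predicted from the data that produced it when no prior is trusted. The same rate governs the largest gap between the soft-robust and mean criteria.

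Several questions remain open. Our bounds differ by $(\log S)^\kappa$. For $\gamma<A^{-1/4}$, they identify the threshold but not the exponent. The optimal report is defined through a least favorable prior, and we do not give an efficient algorithm for it. Finally, the lower bounds use specially constructed planners, so particular planners may be easier to evaluate.

## A Auxiliary Results

We use the following standard facts.

**(F1)** $\mathrm{CVaR}^\alpha[Z]=\min\{\mathbb E[\xi Z]:\ 0\le\xi\le1/(1-\alpha),\ \mathbb E\xi=1\}$ (Shapiro et al., 2014).

**(F2)** For probability vectors $a,b$, let $h^2(a,b)=\sum_i(\sqrt{a_i}-\sqrt{b_i})^2$. Then $h$ is a metric, $h^2$ is convex in each argument, and
$$
\tfrac12\|a-b\|_1^2\le\mathrm{KL}(a\,\|\,b)\le\bigl(2+\log\max_i(a_i/b_i)\bigr)h^2(a,b).
$$
The first inequality is Pinsker's. For the second, see Birgé and Massart (1998).

**(F3)** The empirical distribution $\bar p$ of $k$ samples from $p\in\Delta^S$ satisfies $\mathbb P[\|\bar p-p\|_1>x]\le2^Se^{-kx^2/2}$ (Weissman et al., 2003).

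**(F4)** If $Z$ is a function of independent variables, and $Z_j$ is any function of all but the $j$th, then $\mathrm{Var}\,Z\le\sum_j\mathbb E(Z-Z_j)^2$ (Boucheron et al., 2013). If $Z$ is a symmetric function of a sample of Poisson size with mean $n$, and adding one observation changes $Z$ by at most $\delta$, then $\mathrm{Var}\,Z\le n\delta^2$ (Last and Penrose, 2017).

**(F5)** Let $C_j$ be the Gegenbauer polynomial of degree $j$ for the unit sphere of $\mathbb R^S$, normalized by $C_j(1)=1$. Then $C_j(x^\top y)$ is a spherical harmonic of degree $j$ in each of $x$ and $y$. For $z\ge1$, we have $C_j(z)=\mathbb E(z+\sqrt{z^2-1}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{S-1}$ (Müller, 1966).

Let $\bar p_{s,a}$ denote the empirical row, taken to be uniform if the pair has no samples.

**Lemma A.1.** *In either design and for every model, $\mathbb E\max_{s,a}\|\bar p_{s,a}-p_{s,a}\|_1^2\le C\sigma^2$, where $C$ depends only on $A$.*

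*Proof.* The left side is at most $4$, so assume that $n>S$. Conditionally on sample sizes that are all at least $n/2$, a union bound and integration of (F3) give the bound $4(1+\log(SA2^S))/n$. In the Poisson design, some size is below $n/2$ with probability at most $SAe^{-n/8}\le8SA/n$. ∎

## B Proofs: Section 3

*Proof of Proposition 3.1.* Fix $r$, $p_0$ and $\bar\pi$. Clipping a report to $[-H,H]$ does not increase its error. There are countably many datasets, so the clipped reports form a compact convex set under pointwise convergence. The priors form a compact convex set under weak convergence.

The prior-averaged squared error is convex and continuous in the report, and it is affine and continuous in the prior. By the minimax theorem (Sion, 1958), it has a saddle point $(\bar\rho,\mu^\star)$. Against a fixed prior, the best report is the posterior mean, uniquely so on datasets of positive probability. This proves the last claim and shows that
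$$
\inf_{\bar\rho}\sup_{P^\star}\mathbb E\bigl[(\rho(\bar\pi(\mathcal D),P^\star)-\bar\rho(\mathcal D))^2\bigr]
=\max_\mu\mathbb E_{\mathcal D}\,\mathrm{Var}[\rho(\bar\pi(\mathcal D),\hat P)\mid\mathcal D].
$$
Taking the supremum over planners amounts to choosing a policy of maximal variance for each dataset. This gives the formula for $\mathcal E^2$.

Every $\xi$ in (F1) has $\mathbb E\xi^2\le1/(1-\alpha)$, and so $\mathrm{Var}\,\xi\le\alpha/(1-\alpha)$. By the Cauchy–Schwarz inequality,
$$
\mathbb EZ-\mathrm{CVaR}^\alpha[Z]\le\sqrt{\tfrac{\alpha}{1-\alpha}\,\mathrm{Var}\,Z}.
$$
Apply this to the posterior return, maximize over $\pi$, and use Jensen's inequality to obtain the bound on $\mathcal G$. ∎

## C Proofs: Section 4

*Proof of Lemma 4.1.* The positions of the original and its copy form a uniformly random pair. The density of $\nu$ with respect to $p^{\otimes(k+1)}$ is therefore
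$$
\Lambda(y)=\binom{k+1}{2}^{-1}\sum_{i<j}\frac{\mathbf 1\{y_i=y_j\}}{p(y_i)} .
$$
Each summand has second moment at most $S$, and it has conditional mean $1$ given either one of its two arguments. Distinct summands are thus uncorrelated, and
$$
\mathrm{Var}\,\Lambda\le\frac{2S}{k(k+1)}\le\frac{4S}{(k+1)^2}.
$$
The claim follows by applying the Cauchy–Schwarz inequality to $\mathbb E[(\Lambda-1)\phi]$. ∎

*Proof of Lemma 4.2.* Given $p$, let $x_1,x_2,\dots$ be independent draws from $p$. Let $q_k=\mathbb E[p\mid x_{1:k}]$, and let $V_k$ be the value of $V$ for the sample $x_{1:k}$. For a probability vector $a$, write $\tilde a=(a+u)/2$, where $u$ is uniform. Define
$$
\ell(p,q)=\mathrm{KL}(\tilde p\,\|\,\tilde q),\qquad R_k=\mathbb E\,\ell(p,q_k).
$$
Since $\tilde p_i/\tilde q_i\le S+1$, we have $\ell\le L$. By (F2), we also have $\ell(p,q)\le L\,h^2(\tilde p,\tilde q)$.

Let $q$ be any estimate computed from $x_{1:k}$ and independent randomness. The difference $\ell(p,q)-\ell(p,q_k)$ is linear in $\tilde p$, so conditioning gives
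$$
\mathbb E\,\ell(p,q)=R_k+\mathbb E\,\ell(q_k,q)\ge R_k. \tag{C.1}
$$

*Step 1: Large variance implies progress.* For $g\in[-1,1]^S$,
$$
\begin{aligned}
\mathrm{Var}[p^\top g\mid x_{1:k}]
&=\mathbb E[g(x_{k+1})\,(p-q_k)^\top g\mid x_{1:k}]\\
&=\mathbb E[g(x_{k+1})\,(q_{k+1}-q_k)^\top g\mid x_{1:k}]\\
&\le\mathbb E[\|q_{k+1}-q_k\|_1\mid x_{1:k}].
\end{aligned}
$$
The last expression does not depend on $g$, so it bounds $V_k$. Jensen's inequality, Pinsker's inequality, and (C.1) for $k+1$ samples yield
$$
\mathbb EV_k^2\le\mathbb E\|q_{k+1}-q_k\|_1^2\le8\,\mathbb E\,\ell(q_{k+1},q_k)=8(R_k-R_{k+1}). \tag{C.2}
$$

*Step 2: Progress is slow.* Let $k\ge1$ and $N=k+1$. Extend $x_{1:k}$ as in Lemma 4.1 and apply the rule $q_N$ to the result. By (C.1), this estimate has risk at least $R_k$. Apply Lemma 4.1 to $\phi=\ell(p,q_N(\cdot))$ for each fixed $p$, and average over the prior:
$$
R_k-R_{k+1}\le\frac{2\sqrt S}{N}\bigl(\mathbb E\,\ell(p,q_N)^2\bigr)^{1/2}. \tag{C.3}
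$$

*Step 3: The loss is small when $N\ge S$.* Let $\bar p$ be the empirical distribution of $x_{1:N}$, and let $a=(\bar p+u)/2$. Then
$$
h^2(\tilde p,a)\le\sum_i\frac{(\bar p_i-p_i)^2}{2(p_i+1/S)},
\qquad
\mathbb E[(\bar p_i-p_i)^4\mid p]\le\frac{3p_i^2}{N^2}+\frac{p_i}{N^3}\le\frac{3(p_i+1/S)^2}{N^2}.
$$
Minkowski's inequality gives $(\mathbb E\,h^4(\tilde p,a))^{1/2}\le S/N$.

Let $p'$ be a posterior draw that is conditionally independent of $p$ given $x_{1:N}$. The pairs $(p,a)$ and $(p',a)$ have the same law. By convexity and the triangle inequality,
$$
\mathbb E\,h^4(\tilde p,\tilde q_N)\le\mathbb E\,h^4(\tilde p,\tilde p')\le16\,\mathbb E\,h^4(\tilde p,a).
$$
Together with $\ell\le L$, this shows that $(\mathbb E\,\ell(p,q_N)^2)^{1/2}\le4L\min\{1,S/N\}$ for every $N$. Substituting into (C.2) and (C.3),
$$
\mathbb EV_k^2\le64L\,\frac{\sqrt S}{k+1}\,\min\Bigl\{1,\frac S{k+1}\Bigr\}. \tag{C.4}
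$$
This also holds for $k=0$, because $V_0\le1$.

*Step 4: The two designs.* In the fixed design, the claim is trivial if $n<\sqrt S$. Otherwise $\sigma^4/w=\sigma^2\sqrt S/n$, and the claim follows from (C.4).

In the Poisson design, let $K$ be the sample size. If $n\le S$, then $\max_k\mathbb P[K=k]\le n^{-1/2}$ and (C.2) give
$$
\mathbb EV^2\le8n^{-1/2}\sum_{k\ge0}(R_k-R_{k+1})\le8L/\sqrt n=8L\sigma^4/w .
$$
If $n>S$, then (C.4) and $\mathbb E(K+1)^{-2}\le2/n^2$ give $\mathbb EV^2\le128LS^{3/2}/n^2=128L\sigma^4/w$. ∎

*Proof of Theorem 4.3.* Fix $r$, $p_0$, a prior $\mu$ and a planner. Draw $P\sim\mu$, draw $\mathcal D$ from $P$, and run $\pi=\bar\pi(\mathcal D)$ in $P$ to obtain a trajectory $S_0,A_0,S_1,\dots$. By Proposition 3.1, it suffices to bound the $L_2$ norm of
$$
\Delta=\rho(\pi,P)-\mathbb E[\rho(\pi,P)\mid\mathcal D].
$$
Write $\tau_t=(S_0,A_0,\dots,S_t,A_t)$, and define
$$
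\begin{aligned}
m_t&=\mathbb E[p_{S_t,A_t}\mid\mathcal D,\tau_t],\\
U_t&=\max_{g\in[-1,1]^S}\mathrm{Var}[p_{S_t,A_t}^\top g\mid\mathcal D,\tau_t],\\
z_t(s')&=\mathbb E\Bigl[\sum_{j\ge t}\gamma^{j-t}r(S_j,A_j,S_{j+1})\Bigm|\mathcal D,\tau_t,S_{t+1}=s'\Bigr].
\end{aligned}
$$
We set $z_t(s')=0$ when the conditioning event is null. Note that $\|z_t\|_\infty\le H$.

*Step 1: Decomposition.* Consider the Doob martingale of the total discounted reward that starts from $\mathcal D$ and reveals $S_0,A_0,S_1,\dots$ one at a time. Its increments are bounded by a summable sequence.

Given the past, the laws of $S_0$ and of the actions do not depend on $P$. The corresponding increments therefore have mean zero even when we also condition on $P$. The increment that reveals $S_{t+1}$ equals $\gamma^t(z_t(S_{t+1})-m_t^\top z_t)$. Summing the increments and conditioning on $(P,\mathcal D)$ gives
$$
\Delta=\sum_{t\ge0}\gamma^t\,\mathbb E\bigl[(p_{S_t,A_t}-m_t)^\top z_t\bigm|P,\mathcal D\bigr].
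$$
The vector $z_t$ is a function of $(\mathcal D,\tau_t)$. Hence, by the inequalities of Minkowski and Jensen,
$$
(\mathbb E\Delta^2)^{1/2}\le H\sum_{t\ge0}\gamma^t\,(\mathbb EU_t)^{1/2}. \tag{C.5}
$$

*Step 2: A bound for early steps.* The posterior of $P$ given $(\mathcal D,\tau_t)$ is proportional to
$$
\mu(dP)\;\mathbb P_P[\mathcal D]\;\prod_{j<t}P(S_j,A_j,S_{j+1}).
$$
It does not involve the planner, so $U_t$ is the same function of $(\mathcal D,\tau_t)$ for every planner. Each value of $(\mathcal D,\tau_t)$ is at most $A^{t+1}$ times as likely under our planner as under uniformly random actions.

Under uniformly random actions, $\tau_t$ and $\mathcal D$ are independent given $P$. Condition on $\tau_t$ and on the samples of all pairs other than $(S_t,A_t)$. This produces some prior on the row $p_{S_t,A_t}$, and that row's own sample still follows the design. Lemma 4.2 applies to this prior. Returning to our planner, we obtain
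$$
\mathbb EU_t^2\le A^{t+1}\cdot128L\sigma^4/w. \tag{C.6}
$$

*Step 3: A bound for all steps.* A conditional variance is at most the conditional squared error of any estimate. Therefore $U_t\le\mathbb E[\|p_{S_t,A_t}-\bar p_{S_t,A_t}\|_1^2\mid\mathcal D,\tau_t]$, and Lemma A.1 gives $\mathbb EU_t\le C\sigma^2$.

Now let $\eta=L/w$, and note that $\gamma^t\le A^{-\theta t}$. Combining (C.5), (C.6) and Step 3,
$$
\begin{aligned}
(\mathbb E\Delta^2)^{1/2}
&\le C'H\sigma\sum_{t\ge0}A^{-\theta t}\min\{1,(A^t\eta)^{1/4}\}\\
&=C'H\sigma\,\eta^\theta\sum_{t\ge0}\min\{(A^t\eta)^{-\theta},\ (A^t\eta)^{1/4-\theta}\},
\end{aligned}
$$
where $C'$ depends only on $A$. Split the last sum according to whether $A^t\eta\le1$. Since $0<\theta<1/4$, each part is a geometric series bounded in terms of $A$ and $\theta$. ∎

## D Proofs: Section 5

In this appendix, $c$ and $C$ denote positive absolute constants. The definition of $\epsilon$ ensures that $n\epsilon^2\le m/100$ and $\epsilon\ge c\sigma$, and that either $\epsilon=1$ or $\epsilon<1/2$.

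*Proof of Lemma 5.1.* Let $\mathbb P_b$ be the law of a sample from $p_b$, and let $Q=2^{-m}\sum_b\mathbb P_b$. Draw $b^0,b^1,\dots$ independently and uniformly, draw $X\sim\mathbb P_{b^0}$, and set
$$
W_j=\mathbb P_{b^j}[X]/Q[X].
$$

*Step 1: Concentration of $\log W_0$.* The mean of $\log W_0$ is the mutual information between $b^0$ and $X$. It is at most $n$ times the KL divergence of $p_b$ from the uniform distribution, and hence at most $n\epsilon^2\le m/100$. We claim that
$$
\mathrm{Var}[\log W_0]\le Cw^2. \tag{D.1}
$$
By symmetry, the conditional law of $W_0$ is the same for every $b^0$, so we may fix $b^0$.

- Suppose that $\epsilon=1$. Then $\log_2W_0$ is the number of distinct indices $i$ in the sample. In the fixed design, apply (F4) with $Z_j$ equal to one plus the number of distinct indices among the other observations. This bounds the variance by $n^2/m$. In the Poisson design, the count is a sum of independent indicators with total mean at most $n$, so its variance is at most $n$.
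- Suppose that $\epsilon<1/2$. Adding an observation multiplies $W_0$ by a ratio of two numbers in $[1-\epsilon,1+\epsilon]$. It thus changes $\log W_0$ by at most $3\epsilon$. By (F4), the variance is at most $9n\epsilon^2\le m$ in either design. In this case $n>m/100$, so $w^2\ge cm$.

This proves (D.1).

*Step 2: The size of the codebook.* Given $X$, the variables $W_1,W_2,\dots$ are independent and identically distributed with mean $1$, and they are independent of $b^0$. By Bayes' rule,
$$
\mathbb P[W_0\le t\mid X]=\mathbb E[W_1\mathbf 1\{W_1\le t\}\mid X].
$$
Let $t_X$ be a conditional median of $W_0$. Then
$$
\mathbb E[W_1\mathbf 1\{W_1\le t_X\}\mid X]\ge1/2, \tag{D.2}
$$
and in particular $t_X\ge1/2$.

With probability at least $1/4$, both $W_0\ge t_X$ and $\log W_0$ lies within two standard deviations of its mean. By (D.1), these values of $W_0$ meet at most $Cw$ dyadic intervals. Hence there is a power of two $M$, with $16\le M\le64\exp(m/100+C\sqrt m)$, such that the event
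$$
F=\{W_0\ge t_X,\ \ M/64<W_0\le M/32\}
$$
has probability at least $c/w$.

*Step 3: The competing codewords.* Condition on $(b^0,X)$ in $F$, and let $\Sigma=\sum_{j=1}^MW_j$. We bound three bad events.

- The truncated sum $\sum_{j=1}^MW_j\mathbf 1\{W_j\le t_X\}$ has mean at least $M/2$ by (D.2), and variance at most $Mt_X\le M^2/32$. By Chebyshev's inequality, $\Sigma<M/4$ has probability at most $1/2$.
- By Markov's inequality, $\Sigma>4M$ has probability at most $1/4$.
- By Hoeffding's inequality, $\langle b^0,b^j\rangle>m/2$ for some $1\le j\le M$ with probability at most $Me^{-m/8}$. This is at most $1/8$ when $S\ge S_0$.

With conditional probability at least $1/8$, none of these events occurs. The posterior probability of index $0$ in the codebook $b^0,\dots,b^M$ is then
$$
\frac{W_0}{W_0+\Sigma}\in\Bigl[\frac1{257},\frac19\Bigr],
$$
and $X$ is ambiguous.

The codewords are exchangeable, so the probability of ambiguity is unchanged when the true index is uniform. It is at least $c/w$ on average over codebooks, and hence for some fixed codebook. ∎

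*Proof of Theorem 5.2.* Let $d\ge1$ be the smallest integer with $A^d\ge w$. The MDP starts at the root of a deterministic $A$-ary tree with levels $0,\dots,d-1$ and zero rewards. The tree has at most $2A^{d-1}\le2w\le S/2$ states.

Add $2m$ absorbing states $(i,y)$, in which the first action earns $+1$ and all other actions earn $-1$. Any remaining states are absorbing and unreachable. Each of the $A^d$ state-action pairs on the last level of the tree leads to the states $(i,y)$. Its row is drawn from the prior of Lemma 5.1, independently of the other rows.

With probability at least $1-(1-c/w)^{A^d}\ge1-e^{-c}$, one of these pairs has an ambiguous sample. Let $j$ be the index that witnesses this. Let $\pi$ steer to that pair, and let it collect $+1$ in state $(i,y)$ exactly when $y=b^j_i$. If the pair's true codeword is $b$, the return of $\pi$ is
$$
Z=v\,\langle b,b^j\rangle/m,\qquad v=\gamma^dH\epsilon .
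$$
Let $B$ be the event that the true index is $j$. Its posterior probability $\beta$ lies in $[1/257,1/9]$. We have $Z=v$ on $B$ and $Z\le v/2$ off $B$. The weight $\xi=1-\alpha(\mathbf 1_B-\beta)$ is feasible in (F1), so under the posterior
$$
\mathbb EZ-\mathrm{CVaR}^\alpha[Z]\ge\alpha\,\mathrm{Cov}[\mathbf 1_B,Z]\ge\alpha\beta(1-\beta)\,v/2 .
$$
Finally, $\gamma^d=\gamma A^{-\kappa(d-1)}\ge\gamma w^{-\kappa}$ and $\epsilon\ge c\sigma$. This proves the bound on $\mathcal G$. The bound on $\mathcal E$ follows from Proposition 3.1 with $\lambda=1$ and $\alpha=1/2$. ∎

## E Proofs: Section 6

*Proof of Proposition 6.1.* Let $q$ be the power of two in $[16/\gamma,32/\gamma)$, and let $m=qn^2$. The assumption gives $S\ge mq+1$.

Draw $g_1,\dots,g_m$ independently and uniformly from $\mathbb F_q^n$, and select $n$ of them with replacement. The selected vectors are linearly dependent with probability at most $n^2/(2m)+1/(q-1)\le2/q$. Fix $g_1,\dots,g_m$ for which this bound holds.

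The MDP has an initial state with zero reward and absorbing states $(i,y)\in\{1,\dots,m\}\times\mathbb F_q$, in which the agent chooses a reward of $+1$ or $-1$. For $b\in\mathbb F_q^m$, the first action in the initial state leads to $(i,b_i)$ with $i$ uniform. All other rows are deterministic and do not depend on $b$. Consider two priors:

- under $\mu_0$, we have $b_i=g_i^\top\theta$ with $\theta$ uniform in $\mathbb F_q^n$;
- under $\mu_1$, the vector $b$ is uniform in $\mathbb F_q^m$.

If the sampled vectors $g_i$ are linearly independent, the sampled labels are independent and uniform under both priors. The two laws of $\mathcal D$ are thus within $2/q$ in total variation. The two means of any report with values in $[-H,H]$ differ by at most $4H/q$.

The planner takes the first action in the initial state. If the sampled vectors are independent, it finds the unique $\hat\theta$ that fits the labels and collects $+1$ exactly in the states $(i,g_i^\top\hat\theta)$. Otherwise, it acts arbitrarily in the absorbing states.

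Under $\mu_0$, its mean return is at least $\gamma H(1-4/q)$. Under $\mu_1$, the label of an unseen index is uniform. The planner therefore collects $+1$ with probability at most $2/q+n/m+1/q\le4/q$, and its mean return is at most $\gamma H(-1+8/q)$.

The two expected surprises differ by at least $2\gamma H-16H/q\ge\gamma H$. One of them has magnitude at least $\gamma H/2$, and so does the expected surprise at some model in the support of that prior. ∎

*Proof of Theorem 6.2.* Call a polynomial in $P$ *estimable* if it has degree at most $n$ in each row. Each of its monomials is the probability of an event determined by $\mathcal D$, so it is the mean of some report. It suffices to approximate $\mathbb E_{\mathcal D\sim P}[\rho(\bar\pi(\mathcal D),P)]$ uniformly by an estimable polynomial.

Fix $t\ge0$ and let $N=n+t+1$. The expected reward at time $t$ is the mean of a $[-1,1]$-valued function of a dataset with $N$ samples per pair. Indeed, we can give the first $n$ samples of each pair to the planner and use the others to simulate $t+1$ transitions. We approximate the law of this larger dataset.

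*Step 1: One row.* Write $p_i=x_i^2$ for a unit vector $x\in\mathbb R^S$. The squared coordinates of $x^{\otimes N}$ are the probabilities of the samples of size $N$. Decompose $x^{\otimes N}=\sum_j\psi_j(x)$ coordinatewise into spherical harmonics of degree $j$, and expand $z^N=\sum_ja_jC_j(z)$.

Project the identity $\langle x^{\otimes N},y^{\otimes N}\rangle=(x^\top y)^N$ onto degree $j$ in $x$ and degree $l$ in $y$. By (F5),
$$
\langle\psi_j(x),\psi_l(y)\rangle=\mathbf 1\{j=l\}\,a_jC_j(x^\top y).
$$
Thus $a_j\ge0$ and $\sum_ja_j=1$. With $\psi=\sum_{j\le n}\psi_j$ and $\delta=\sum_{j>n}a_j$, we get
$$
\|\psi(x)\|^2=\langle\psi(x),x^{\otimes N}\rangle=1-\delta. \tag{E.1}
$$

To bound $\delta$, take $z=\gamma^{-1/2}$. The odd moments of $\zeta$ in (F5) vanish, and
$$
\mathbb E\zeta^{2k}=\frac{1\cdot3\cdots(2k-1)}{(S-1)(S+1)\cdots(S+2k-3)}\ge\Bigl(\frac{k}{e(S+2k)}\Bigr)^k .
$$
For $j>n$, keeping one term of the binomial expansion in (F5) gives
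$$
\frac{C_j(z)}{z^j}\ge\binom j{2k}(1-\gamma)^k\,\mathbb E\zeta^{2k}\ge\Bigl(\frac{n^2}{4eHk(S+2k)}\Bigr)^k\ge e^k .
$$
All $C_j(z)$ are positive, so $z^N\ge\delta z^{n+1}e^k$. That is, $\delta\le\gamma^{-t/2}e^{-k}$.

*Step 2: All rows.* Let $\Psi=\bigotimes_{s,a}x_{s,a}^{\otimes N}$ and $\Psi'=\bigotimes_{s,a}\psi(x_{s,a})$. By (E.1), $\|\Psi'\|\le\|\Psi\|=1$ and
$$
\|\Psi-\Psi'\|^2=1-(1-\delta)^{SA}\le SA\,\delta .
$$
By the Cauchy–Schwarz inequality, the vectors of squared coordinates of $\Psi$ and $\Psi'$ differ by at most $2\sqrt{SA\delta}$ in the $L_1$ norm.

Harmonic projection commutes with sign changes of the $x_i$. Hence the square of each coordinate of $\psi(x)$ is a polynomial of degree at most $2n$ that is even in every $x_i$. It is therefore a polynomial of degree at most $n$ in $p$, and the squared coordinates of $\Psi'$ are estimable.

It follows that the expected reward at time $t$ is within $2\sqrt{SA}\,\gamma^{-t/4}e^{-k/2}$ of an estimable polynomial bounded by $1$. The discounted sum of these polynomials converges in a finite-dimensional space, so it is estimable. Its error is at most
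$$
\frac{2\sqrt{SA}\,e^{-k/2}}{1-\gamma^{3/4}}\le3H\sqrt{SA}\,e^{-k/2}.\qquad∎
$$

## F Related Work

We group earlier work by its relation to our results.

**Corrections of the optimizer's curse.** Smith and Winkler (2006) proposed the Bayesian remedy, which Lobo et al. (2020) carried over to soft-robust MDPs. Mannor et al. (2007) approximate the bias and variance of empirical value functions. Gupta et al. (2021) debias affine plug-in policies for linear objectives with nearly Gaussian data. Iyengar et al. (2023) remove the leading bias term for decision rules that admit an influence function expansion. These methods are computable, but they rely on the structure of the decision rule. Bastani et al. (2026) show that model-based estimates can be optimistic even when the fitted model is accurate and stable. Uniform convergence of policy evaluation (e.g., Yin et al., 2021) covers all planners at once. Theorem 3.2 improves on its dependence on $S$ by a polynomial factor, using a report adapted to the planner.

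**Impossibility results.** The closest negative result is due to Gastpar et al. (2024). They show that, in overparameterized supervised learning, the population loss of some algorithms cannot be estimated from the training sample. Proposition 6.1 adapts their use of linear functions over finite fields. Elder (2016) used priors built from error-correcting codes to keep a posterior undecided in adaptive data analysis, and Lemma 5.1 follows this idea. Its analysis through the variance of the information density is in the spirit of finite-blocklength coding (Polyanskiy et al., 2010). To our knowledge, the matching upper bound, the resulting $\sqrt S$ threshold, and the exponent $\kappa$ are new.

**Techniques.** Step 1 of Lemma 4.2 is a form of the pinning, or correlation rounding, argument (Montanari, 2008; Raghavendra and Tan, 2012). That argument controls correlations after a *random* number of observations. Axelrod et al. (2020) showed that a sample from a distribution on $S$ points can be enlarged undetectably once its size is of order $\sqrt S$. Lemma 4.2 combines the two ideas to obtain pinning at a *prescribed* sample size. The comparison with uniformly random actions in Theorem 4.3 goes back to Kearns et al. (1999). The truncation of square-root probabilities in Theorem 6.2 is inspired by quantum super-replication (Chiribella et al., 2013).
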